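# A short proof of the 8/3-approximation for partially covering with edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized partial edge dominating set problem, each edge of a graph has a non-negative cost and a non-negative penalty. The task is to buy edges of least total cost so that the penalties of the undominated edges fit within a budget. Parekh gave a polynomial time 8/3-approximation, whose analysis classifies the extreme points of a partial edge cover relaxation and rounds each type separately. We give a short proof of the same guarantee. A single count shows that all but two vertices are either satisfied outright or covered by exactly two edges whose values sum to one. The rounding then needs neither the classification nor half-integrality, and it never looks at the penalties. Separately, we show that under the Unique Games Conjecture it is NP-hard to achieve any constant factor below 8/3.

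**Keywords:** edge dominating set, edge cover, partial cover, extreme point, approximation algorithm

## 1 Introduction

**Edge dominating set.** Let $G=(V,E)$ be a graph without loops and with non-negative edge costs. A set $F\subseteq E$ *covers* the endpoints of its edges, and it *dominates* every edge that has a covered endpoint. The edge dominating set problem (EDS) asks for a cheapest set that dominates all of $E$.

Carr, Fujito, Konjevod, and Parekh [4] obtained a 2.1-approximation by using a linear program to choose the vertices to be covered and then solving an edge cover problem. Fujito and Nagamochi [7] and Parekh [14] improved the factor to 2. In $\{0,1\}$-EDS, only a prescribed subset of the edges must be dominated. For this problem Berger, Fukunaga, Nagamochi, and Parekh [3] gave an 8/3-approximation.

**Partial cover problems.** The generalized partial edge dominating set problem (GPEDS) attaches a penalty to each edge and bounds the total penalty of the undominated edges. With a budget of zero it is $\{0,1\}$-EDS. Lagrangian relaxation handles such budgets in general, but as a black box it loses a factor of 4/3 [10, 12]. Parekh [15] avoided this loss and proved that GPEDS has a polynomial time 8/3-approximation. We know of no other proof of this theorem. Its rounding step was recently implemented by Ferdous and Das [6].

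The difficulty in [15] lies in rounding an extreme point of a partial edge cover relaxation. The budget is represented by an extra vertex. Components of the fractional support that avoid this vertex are handled by the half-integrality theorem for fractional edge covers. The remaining component is a path, a cycle, or a cycle with a tail, and the cycle splits into three subcases. Each case needs a repair that respects the budget, and the cycle with a tail is left to the reader.

**Our results.** We give a shorter proof of Parekh's theorem, with the exact factor 8/3 and for arbitrary non-negative costs and penalties (Theorem 3). The only outside fact it uses is that an optimal extreme point of a linear program can be found in polynomial time.

Two observations replace the case analysis. First, if we cover every vertex whose penalty is not paid in full, then the budget holds automatically. Second, only two vertices of an extreme point can be exceptional (Lemma 4), so we can buy an edge for each of them, whatever the shape of their component. Our rounding bound therefore allows two extra edges where that of [15] allows one. We pay for them by guessing two edges of an optimal solution. An optional remark in Section 3 reduces the number of guessed edges back to one.

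The two relaxations and the assignment of edges to endpoints come from [15]. So do the rank bound (6) and the device of making a guessed edge free, which is credited there to Mestre. Token counting is a standard tool of iterative rounding [11]. The closest use we know is by Grandoni, Ravi, Singh, and Zenklusen [8], who reduce budgeted bipartite matching to paths and cycles. For vertex cover with several coverage constraints, Bandyapadhyay, Banik, and Bhore [1] round up a few fractional variables, and Dabas, Khuller, and Rivkin [5] pay for these by guessing equally many vertices. On odd cycles we use Hochbaum's coloring argument [9].

Section 4 is independent of the proof. It shows that the factor 8/3 is best possible, even for $\{0,1\}$-EDS, assuming the Unique Games Conjecture and $\mathbf P\ne\mathbf{NP}$.

## 2 Generalized partial edge dominating set

An instance consists of $G$, costs $c\in\mathbb Q_+^E$, penalties $p\in\mathbb Q_+^E$, and a budget $\pi\in\mathbb Q_+$. A set $F\subseteq E$ is *feasible* if the edges it fails to dominate have total penalty at most $\pi$. Equivalently, the dominated edges earn a profit of at least $p(E)-\pi$. Let $OPT$ be the least cost of a feasible set.

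We write $\delta(v)$ for the set of edges at $v$, and put $\nabla(uv)=\delta(u)\cup\delta(v)$ and $x(S)=\sum_{e\in S}x_e$. The algorithm will restrict its purchases to a set $A\subseteq E$ with modified costs $c'\in\mathbb Q_+^A$. Vectors indexed by $A$ are taken to be zero outside $A$. The restricted problem has the following relaxation, in which $s_e=1$ stands for leaving $e$ undominated.

$$
\begin{aligned}
\text{Minimize}\quad & c'\cdot x && (GPEDS)\\
\text{subject to}\quad & \sum_{e\in E}p_es_e\le\pi && (1)\\
& s_e+x(\nabla(e))\ge1\quad\forall e\in E && (2)\\
& x\in\mathbb R_+^A,\quad s\in\mathbb R_+^E
\end{aligned}
$$

**An outline of our method.** A solution of $GPEDS$ tells us which endpoint should be responsible for each edge. Moving each penalty to that endpoint gives a problem of covering vertices, at a loss of a factor of 2. Rounding its relaxation loses a factor of 4/3 and two edges.

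**Generalized partial edge cover.** Given a feasible solution $(x,s)$ of $GPEDS$, let $\phi(e)$ be an endpoint $v$ of $e$ that maximizes $x(\delta(v))$. Give each vertex the penalty $q_v=p(\phi^{-1}(v))$. Then for every $z\in\mathbb R^V$,

$$
\sum_{v\in V}q_vz_v=\sum_{e\in E}p_ez_{\phi(e)}. \tag{3}
$$

Our second linear program is the partial edge cover relaxation with these penalties.

$$
\begin{aligned}
\text{Minimize}\quad & c'\cdot y && (GPEC)\\
\text{subject to}\quad & \sum_{v\in V}q_vz_v\le\pi && (4)\\
& z_v+y(\delta(v))\ge1\quad\forall v\in V && (5)\\
& y\in\mathbb R_+^A,\quad z\in\mathbb R_+^V
\end{aligned}
$$

**Lemma 1.** *(a) $GPEC$ has a feasible solution with $y=2x$.*

*(b) If $(y,z)$ is any feasible solution of $GPEC$, then every edge set that covers all vertices $v$ with $z_v<1$ is feasible.*

*Proof.* (a) Set $z_v=\max\{0,1-2x(\delta(v))\}$, so that (5) holds. The choice of $\phi$ and (2) give $2x(\delta(\phi(e)))\ge x(\nabla(e))\ge1-s_e$. Hence $z_{\phi(e)}\le s_e$, and (4) follows from (3) and (1).

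(b) If $e$ is undominated, then $\phi(e)$ is uncovered, so $z_{\phi(e)}\ge1$. By (3) and (4), such edges have total penalty at most $\pi$. □

**Algorithm.** The algorithm uses the following rounding theorem, which we prove in Section 3.

**Theorem 2.** *Let $\gamma\ge0$ satisfy $c'_e\le\gamma$ for all $e\in A$. From an extreme point $(y,z)$ of $GPEC$ one can construct, in linear time, a set $F\subseteq A$ that covers all vertices $v$ with $z_v<1$ and satisfies*

$$
c'(F)\le\frac43\,c'\cdot y+2\gamma .
$$

**Algorithm 1** (8/3-approximation for GPEDS)

1. Take as candidates $E$ and every feasible set of at most one edge.
2. For each set $K$ of two edges:
   - Let $\gamma=\min_{e\in K}c_e$ and $A=K\cup\{e\in E: c_e\le\gamma\}$. Let $c'$ be zero on $K$ and equal to $c$ on $A\setminus K$.
   - If $GPEDS$ is infeasible, skip $K$. Otherwise find an optimal solution $(x,s)$ and form $\phi$ and $q$.
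   - Find an optimal extreme point $(y,z)$ of $GPEC$, round it to $F$ by Theorem 2, and take $K\cup F$ as a candidate.
3. Return the cheapest candidate.

**Analysis.** Both programs have non-negative variables and costs, so each has an optimal extreme point whenever it is feasible. By Lemma 1(a), $GPEC$ is feasible whenever the algorithm reaches it. Thus the algorithm is well defined and runs in polynomial time.

**Theorem 3.** *Algorithm 1 returns a feasible set of cost at most $\frac83\,OPT$.*

*Proof.* Every candidate is feasible, by Lemma 1(b) for those from step 2. If some optimal solution has at most one edge, it is a candidate. Otherwise consider the iteration in which $K$ consists of the two most expensive edges of an optimal solution. That solution lies in $A$, so $GPEDS$ is feasible and $c'\cdot x\le OPT-c(K)$. Lemma 1(a) gives $c'\cdot y\le2\,c'\cdot x$. Since $2\gamma\le c(K)$, Theorem 2 yields

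$$
c(K\cup F)=c(K)+c'(F)\le c(K)+\frac83\bigl(OPT-c(K)\bigr)+c(K)\le\frac83\,OPT. \qquad\square
$$

## 3 Generalized partial edge cover

It remains to prove Theorem 2. Fix an extreme point $(y,z)$ of $GPEC$, and call a variable *fractional* if its value lies strictly between 0 and 1.

**Structure of an extreme point.** We sort the vertices by their constraints (5). A vertex is

- *settled* if some variable in its constraint is at least 1;
- *regular* if its constraint has exactly two non-zero variables, and these are edge variables with $y_e+y_f=1$;
- *exceptional* otherwise.

**Lemma 4.** *At most two vertices are exceptional.*

*Proof.* Let $N$ be the number of fractional variables, and let $T$ be the set of unsettled vertices whose constraints are tight. Then

$$
N\le|T|+1. \tag{6}
$$

Otherwise some non-zero change to the fractional variables would preserve the left sides of (4) and of the constraints of $T$. No other tight constraint contains a fractional variable. A small multiple of this change would then be feasible in both directions, which is impossible at an extreme point.

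Give each fractional variable two tokens. A fractional $y_{uv}$ hands one to $u$ and one to $v$, and a fractional $z_v$ hands both to $v$. The constraint of an unsettled vertex contains at least two fractional variables, so that vertex receives at least two tokens. Now remove two tokens from each vertex of $T$. By (6), at most two tokens remain in all.

An unsettled vertex left with no token must lie in $T$ and have received exactly two. These came from two different variables, so both are edge variables and the vertex is regular. Hence every exceptional vertex holds one of the remaining tokens. □

**Rounding.** A regular vertex asks us to choose one of two edges, and each edge takes part in at most two such choices.

*Proof of Theorem 2.* Put into $F$ every edge with $y_e\ge1$. This covers the settled vertices with $z_v<1$, and each such edge costs at most its term in $c'\cdot y$.

An exceptional vertex has $z_v<1$, so by (5) it meets an edge of $A$. Add one such edge for each exceptional vertex. By Lemma 4, these cost at most $2\gamma$.

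For the regular vertices, form a multigraph $L$ whose nodes are the edges with fractional $y_e$. Each regular vertex contributes a link between its two edges. We must choose at least one end of every link. An edge of $G$ has two endpoints, so $L$ has maximum degree at most two. Each component $C$ is therefore a path, possibly a single node, or a cycle. Along $C$ the values of $y$ alternate between some $\alpha$ and $1-\alpha$.

- If $C$ is bipartite, then $y$ equals $\alpha$ on one side $C_1$ and $1-\alpha$ on the other side $C_2$, which may be empty. Add the cheaper side to $F$. It costs at most $\alpha\,c'(C_1)+(1-\alpha)\,c'(C_2)=\sum_{e\in C}c'_ey_e$.
- If $C$ is an odd cycle, then $\alpha=1/2$. Color $C$ properly with three colors and add the two cheapest color classes to $F$. They cost at most $\frac23\,c'(C)=\frac43\sum_{e\in C}c'_ey_e$.

In both cases every link of $C$ has a chosen end. Summing the costs gives the stated bound, and each step takes linear time. □

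This completes the proof of Theorem 3. The two remarks below only compare it with [15].

**An example.** Attach a path $u,a,b,j$ to a triangle $j,k,l$. Let $ab$ have cost 0 and all other edges cost 1, and take $q\equiv1$ and $\pi=4/5$. One extreme point has the non-zero values

$$
z_u=y_{ab}=\tfrac45,\qquad y_{ua}=y_{bj}=\tfrac15,\qquad y_{jk}=y_{jl}=\tfrac25,\qquad y_{kl}=\tfrac35 .
$$

The exceptional vertices are $u$ and $j$, and $L$ consists of two paths.

In [15] this is the case of a cycle with a tail. It is asserted there to behave like the other cases, with a rounding of cost at most the fractional cost plus one edge. Here that bound is $9/5+1$, whereas every integral solution costs at least 3. So that case needs a different estimate, although the example does not contradict the rounding theorem of [15].

**Guessing one edge.** Algorithm 1 solves $O(|E|^2)$ linear programs. To solve only $O(|E|)$, as in [15], let $K$ range over single edges and replace the rounding step as follows.

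Put $W=\{v:z_v<1\}$. If there are two exceptional vertices $u,v$ with $z_u+z_v\ge1$, name them so that $q_u\le q_v$ and delete $u$ from $W$. Since $q_u\le q_uz_u+q_vz_v$, we still have $q(V\setminus W)\le\pi$. Thus every cover of $W$ is feasible.

Only an exceptional vertex $v$ of $W$ can have $y(\delta(v))<1$, and it falls short by at most $z_v$. These shortfalls now total less than 1, so $W$ has a fractional cover of cost at most $c'\cdot y+\gamma$.

Solve $GPEC$ again with budget 0 and with penalty 1 on $W$ and 0 elsewhere, and round an optimal extreme point. This time (4) contains no fractional variable, so (6) improves to $N\le|T|$ and no vertex is exceptional. When $K$ is the most expensive edge of an optimal solution, the total cost is at most $\gamma+\frac43\bigl(2(OPT-\gamma)+\gamma\bigr)\le\frac83\,OPT$.

## 4 $\{0,1\}$-edge dominating set

Parekh [15] asked whether the factor 8/3 can be improved, for GPEDS or for $\{0,1\}$-EDS. We give a conditional answer using the following theorem of Bansal and Khot [2]. Assuming the Unique Games Conjecture, for every sufficiently small constant $\epsilon>0$ it is NP-hard to find an independent set of size $\epsilon n$ in an $n$-vertex graph that has two disjoint independent sets of size $(\frac12-\epsilon)n$ each. A proof of the conjecture has been announced [13]; we keep it as a hypothesis.

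**Proposition 5.** *Assuming the Unique Games Conjecture, it is NP-hard to approximate weighted $\{0,1\}$-EDS, and hence GPEDS, within any constant $r<8/3$.*

*Proof.* Choose a small $\epsilon>0$ with $r(\frac34+8\epsilon)<2(1-3\epsilon)$. Let $H$ be a graph as above, with unknown independent sets $I_0$ and $I_1$. For each $(u,v)\in V(H)^2$, create a triangle $a_{uv},b_{uv},d_{uv}$ with edges of cost 1. For each $w\in V(H)$, place a copy of $H$ on each of the sets $\{a_{uw}\}_u$, $\{b_{wu}\}_u$, and $\{d_{uw}\}_u$. The edges of these $3n$ copies have cost 2, and only they must be dominated. Thus a set is feasible exactly when the uncovered vertices of every copy are independent.

We first exhibit a cheap solution. For $u\in I_i$ and $v\in I_j$, choose from the triangle of $(u,v)$ nothing, $ad$, $bd$, or $ab$ according as $(i,j)$ is $(0,0)$, $(1,0)$, $(0,1)$, or $(1,1)$. Choose two edges from each of the other triangles, of which there are at most $4\epsilon n^2$. An uncovered $a_{uv}$ has $u\in I_0$, an uncovered $b_{uv}$ has $v\in I_0$, and an uncovered $d_{uv}$ has $u$ and $v$ in the same set $I_i$. So this solution is feasible, and it costs at most $(\frac34+8\epsilon)n^2$.

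An $r$-approximation therefore finds a solution of cost less than $2(1-3\epsilon)n^2$. Replace each of its edges of cost 2 by two triangle edges that cover the same endpoints. A fully covered triangle now contains two chosen edges, so more than $3\epsilon n^2$ triangles have an uncovered vertex. Some copy of $H$ thus has more than $\epsilon n$ uncovered vertices, and they form an independent set. □

## 5 Conclusion

The 8/3-approximation for GPEDS needs only one structural fact about the budget constraint: it creates at most two exceptional vertices. The factor 2 comes from choosing an endpoint for each edge, and the factor 4/3 from odd cycles. Under the Unique Games Conjecture, improving on their product is NP-hard. Our algorithm still relies on linear programming and on guessing, and we leave open whether a combinatorial algorithm attains the same factor.
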